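# Schur positivity for the moments and edge correlators of Gaussian Beta Ensembles, and Thom polynomials of planar multisingularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients $W_n^{(g)}$ of the $1/N$ expansion of the Gaussian $\beta$ ensemble are symmetric polynomials in two variables, whose exchange is the duality $\beta\leftrightarrow4/\beta$. We prove at every order $g$ that they are nonnegative combinations of characters of $GL_2$ in two situations: for $n\le2$ at all real points to the right of the spectrum, and for every $(n,g)\ne(1,0)$ in the soft edge limit. The same property holds for all cumulants of inverse power sums at the hard edge of the Laguerre ensemble. For the moments we also prove log-concavity. The proofs use Hilbert schemes of points. They show in addition that the Laguerre cumulants give the residual Thom polynomials of all Morin multisingularities, for maps cut out by a general section of a sufficiently ample rank two bundle on a family of surfaces. Schur positivity away from the edge remains open for $n\ge3$.

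## 1 Notation and loop equations

### 1.1 Introduction to the problem

Let $\kappa=\beta/2$ and $\alpha=1/\kappa$. We consider the ensemble with partition function
$$Z_N=\int d\lambda\,\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}\,e^{-\frac{N\kappa}{2T}\sum_i\lambda_i^2}.\tag{1.1}$$
The coefficients $W_n^{(g)}$ of its $1/N$ expansion are polynomials in $\hbar=\sqrt\kappa-1/\sqrt\kappa$. Witte and Forrester [WF] tabulated them for $n=1$. Marchal [Ma] studied them at coinciding points and stressed that the recursion which computes them conceals their combinatorics. Two facts about the dependence on $\kappa$ are well understood. It is palindromic up to sign [DE2], and it counts maps weighted by their non-orientability [LC, CD].

The tables show more. For $T=N$, the coefficient of $N$ in the eighth moment is
$$105-260\alpha+331\alpha^2-260\alpha^3+105\alpha^4 .$$
The absolute values increase towards the middle. They are therefore the weight multiplicities of a representation of $GL_2$, and the duality $\kappa\to1/\kappa$ plays the role of the Weyl group. The expansion in maps does not explain this, because each handle contributes with the wrong sign. We prove the property for all moments, for the two-point function to the right of the spectrum, and for any number of points at the edge. The last case is the main difficulty. We treat it by writing a cumulant as the Euler characteristic of a complex, and showing that only one cohomology group matters asymptotically.

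The same geometry links $\beta$ ensembles with singularity theory. Multisingularity loci of maps are governed by universal residual polynomials, introduced by Kazarian [Ka] and established by Ohmoto [Oh]. Residue formulas for a single Morin singularity are given in [BS]. Kazarian and Lando [KL] computed the polynomials of all Morin multisingularities for families of smooth or nodal curves (see also [KLZ]). We show that the Laguerre loop equations compute them when the fibres of the map lie in a family of surfaces.

The relation between Jack polynomials and Hilbert schemes is due to Nakajima, Vasserot and Li–Qin–Wang (see [Na]). Mozgovoy [Mo] recently used it to realize weighted $b$-Hurwitz numbers, to prove integrality of connected correlators, and to formulate two-parameter positivity conjectures. We make no claim about those conjectures. Other borrowed ideas are credited where they are used.

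### 1.2 Correlation functions

Write $p_k=\sum_i\lambda_i^k$, and let $\langle\cdots\rangle_c$ denote joint cumulants. The tuples $\mathbf k=(k_1,\dots,k_n)$ and $\mathbf d=(d_1,\dots,d_n)$ consist of positive integers, with sums $|\mathbf k|$ and $d$. We use three families of cumulants.

* **Gaussian.** For (1.1) with $T=N$, set $\langle p_{k_1},\dots,p_{k_n}\rangle_c=\alpha^{n-1}G(\mathbf k)$.
* **Laguerre.** For the density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^{2\kappa}\prod_i\lambda_i^{\kappa(M-N+1)-1}e^{-\kappa\lambda_i}$ on $\mathbb R_+^N$, set $\langle p_{d_1},\dots,p_{d_n}\rangle_c=\alpha^{n-1}L(\mathbf d)$.
* **Hard edge.** In the Laguerre ensemble take $M=N+v+\alpha-1$, with $v$ fixed and large. Set $\lim_{N\to\infty}N^{-d}\langle p_{-d_1},\dots,p_{-d_n}\rangle_c=\alpha^{n-1}B(\mathbf d)$.

Proposition 4.1 shows that the last limit exists and is rational in $v$. Up to normalization, its expansion in $1/v$ generates the $b$-monotone Hurwitz numbers of [BCD].

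### 1.3 Loop equations

Put $\epsilon_1=-1$, $\epsilon_2=\alpha$, $u=N$, and $v=M$ in the Laguerre case. Let
$$e_1=\epsilon_1+\epsilon_2,\qquad e_2=\epsilon_1\epsilon_2 .$$
Let $X$ be one of the three families, extended by zero when an index is not positive. For a tuple $I$ define
$$\mathcal V_mX(I)=\sum_{a+b=m}\Big(-e_2X(a,b,I)+\sum_{J\subseteq I}X(a,J)X(b,I\setminus J)\Big)+\sum_{i\in I}i\,X(m+i,I\setminus i).$$
Integration by parts with the vector fields $\sum_j\lambda_j^{k-1}\partial_j$, $\sum_j\lambda_j^{k}\partial_j$ and $\sum_j\lambda_j^{1-k}\partial_j$ gives the standard equations (compare [CPZ, BCD])
$$G(k,I)=(2u+(k-1)e_1)\,G(k-2,I)+\mathcal V_{k-2}G(I)+u(u+e_1)\delta_{(k,I),(2)}+u\,\delta_{(k,I),(1,1)},\tag{1.2}$$
$$L(k,I)=(u+v+(k-1)e_1)\,L(k-1,I)+\mathcal V_{k-1}L(I)+uv\,\delta_{(k,I),(1)},\tag{1.3}$$
$$vB(k,I)=(k-1)e_1B(k,I)+\mathcal V_kB(I)+\delta_{(k,I),(1)}.\tag{1.4}$$

From now on $u,v,\epsilon_1,\epsilon_2$ are independent variables. The equations determine $G$ and $L$ as polynomials and $B$ as a power series in $1/v$. These are homogeneous of degrees $|\mathbf k|/2-n+2$, $d-n+2$ and $2-2d-n$ respectively. A superscript $(g)$ denotes the part of degree $g$ in $(\epsilon_1,\epsilon_2)$.

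### 1.4 Large $N$ expansion

Define
$$W_n^{(g)}(x_1,\dots,x_n)=\delta_{(n,g),(1,0)}\frac T{x_1}+\sum_{\mathbf k}\frac{G^{(g)}(\mathbf k)|_{u=T}}{x_1^{k_1+1}\cdots x_n^{k_n+1}}.\tag{1.5}$$
At $(\epsilon_1,\epsilon_2)=(-\sqrt\kappa,1/\sqrt\kappa)$ we have $e_1=-\hbar$ and $e_2=-1$, and (1.5) gives the functions of [WF, Ma]. The joint cumulant of the resolvents of (1.1) then has the expansion [BG]
$$\sum_g(N/T)^{2-n-g}\sqrt\kappa^{\,2-2n-g}\,W_n^{(g)}.$$
We also need the polynomials
$$G_p(s_1,\dots,s_n)=\sum_{|\mathbf k|=2p}G(\mathbf k)\prod_i\frac{s_i^{k_i}}{k_i!},\qquad p\ge1 .$$
The sum in (1.5) is the sum over $p$ of the Laplace transforms of $G_p^{(g)}$.

## 2 Solving the loop equations recursively

### 2.1 Generating functions

Let $y=\sqrt{x^2-4T}$ and $I=(x_2,\dots,x_n)$. Equation (1.2) gives $W_1^{(0)}=(x-y)/2$ and, for $(n,g)\ne(1,0)$,
$$\begin{aligned}y\,W_n^{(g)}(x,I)={}&-e_1\partial_xW_n^{(g-1)}(x,I)-e_2W_{n+1}^{(g-2)}(x,x,I)+{\sum_{J,h}}'\,W^{(h)}_{|J|+1}(x,J)\,W^{(g-h)}_{n-|J|}(x,I\setminus J)\\&+\sum_{i=2}^n\partial_{x_i}\frac{W_{n-1}^{(g)}(x,I\setminus x_i)-W_{n-1}^{(g)}(I)}{x-x_i}.\end{aligned}\tag{2.1}$$
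The prime excludes the terms containing $W_1^{(0)}$.

For the hard edge put $U_n^{(g)}=\sum_{\mathbf d}B^{(g)}(\mathbf d)|_{v=1}\,e^{-\sum_i d_ix_i}$ and $\hat y=\sqrt{1-4e^{-x}}$. By (1.4), $U_1^{(0)}=(1-\hat y)/2$. The other $U_n^{(g)}$ satisfy (2.1) with three changes: $y$ becomes $\hat y$, the operator $\partial_x$ becomes $\partial_x+1$, and the last sum becomes
$$\sum_{i=2}^n\partial_{x_i}\left[\frac{U_{n-1}^{(g)}(x,I\setminus x_i)-U_{n-1}^{(g)}(I)}{1-e^{x_i-x}}+U_{n-1}^{(g)}(I)\right].$$
By induction on $n+g$, the series $W_n^{(g)}$ converges for $|x_i|>2\sqrt T$, and $U_n^{(g)}$ converges for $\operatorname{Re}x_i>\log4$.

### 2.2 Behaviour at the edge

Let $A_n^{(g)}(\xi_1,\dots,\xi_n)$ be the solution of (2.1) with $y=\sqrt\xi$ and $A_1^{(0)}=-\sqrt\xi/2$. These are the soft edge correlators.

**Lemma 2.1.** *Let $(n,g)\ne(1,0)$. As $\eta\to0^+$, locally uniformly in $\operatorname{Re}\xi_i>0$,*
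$$\eta^{5n+3g-6}\,W_n^{(g)}(2\sqrt T+\eta^2\xi_1,\dots,2\sqrt T+\eta^2\xi_n)\to(2T^{1/4})^{2-n-g}A_n^{(g)}(\xi),$$
$$\eta^{5n+3g-6}\,U_n^{(g)}(\log4+\eta^2\xi_1,\dots,\log4+\eta^2\xi_n)\to A_n^{(g)}(\xi).$$

*Proof.* We have $y/\eta\to2T^{1/4}\sqrt\xi$ and $\hat y/\eta\to\sqrt\xi$. So both limits hold for $(n,g)=(1,0)$ after subtracting a constant. This constant disappears from derivatives and divided differences.

We use induction on $n+g$. Multiply the recursion by $\eta^{5n+3g-7}$. Each term on the right of (2.1) converges to the corresponding term for $A$, with the stated constant, because derivatives and divided differences preserve locally uniform convergence of holomorphic functions. In the recursion for $U$, the two additional terms are $O(\eta^2)$ after this multiplication, or $O(\eta)$ when $(n,g)=(1,1)$. Moreover $(x-x_i)/(1-e^{x_i-x})\to1$. ∎

### 2.3 Computation of the first cases

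The irreducible polynomial characters of $GL_2$ are the Schur polynomials
$$s_{a,b}=e_2^{\,b}\,\big(\epsilon_1^{a-b}+\epsilon_1^{a-b-1}\epsilon_2+\dots+\epsilon_2^{a-b}\big),\qquad a\ge b\ge0 .$$
We call an expression **Schur positive** if the coefficient of each monomial in $u,v^{\pm1}$ is a nonnegative combination of the $s_{a,b}$. For a symmetric polynomial $\sum_ja_j\epsilon_1^{g-j}\epsilon_2^j$ this means $0\le a_0\le a_1\le\dots\le a_{\lfloor g/2\rfloor}$.

The loop equations contain the factor $-e_2=-s_{1,1}$, so they do not visibly preserve this property. Nevertheless
$$G(4)=2u^3+5s_{1,0}u^2+(3s_{2,0}+2s_{1,1})u,$$
$$G(6)=5u^4+22s_{1,0}u^3+(32s_{2,0}+22s_{1,1})u^2+(15s_{3,0}+17s_{2,1})u.$$

We call a polynomial **log-concave** if its coefficients satisfy $[m]^2\ge[ma/b]\,[mb/a]$ for any two distinct variables $a,b$ and any monomial $m$ divisible by $ab$.

## 3 Main theorems

The first theorem holds for any number of points.

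**Theorem 3.1.**

1. *$B(\mathbf d)$ is Schur positive for every $\mathbf d$.*
2. *$A_n^{(g)}(\xi_1,\dots,\xi_n)$ is Schur positive for all $(n,g)\neq(1,0)$ and all $\xi_i>0$. In particular, so is the limit of $y^{5n+3g-6}\,W_n^{(g)}(x,\dots,x)$ as $x\downarrow2\sqrt T$.*

For one or two points no edge limit is needed.

**Theorem 3.2.**

1. *The moments $G(2p)$ and $L(d)$ are Schur positive and log-concave. In particular, for $p\geq1$ and $0\le g\le p$, the coefficient of $N^{p+1-g}$ in the Gaussian moment $\langle p_{2p}\rangle$ at $T=N$ is $\sum_j(-1)^{g-j}a_j\alpha^j$, where $a_0,\dots,a_g$ is a positive, symmetric, unimodal and log-concave sequence.*
2. *$L(d_1,d_2)$ is Schur positive, and so is $G_p(s_1,s_2)$ for $s_1,s_2>0$.*
3. *For every $g$, the functions $W_1^{(g)}(x_1)$ and $W_2^{(g)}(x_1,x_2)$ are Schur positive when $x_1,x_2>2\sqrt T$. So is every coefficient of the expansion of $W_2^{(g)}(x,x)$ at infinity.*

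For the last theorem, let $q:S\to Q$ be a smooth morphism of smooth complex projective varieties whose fibres are connected surfaces. Let $F$ be a rank two bundle on $S$. We assume that $H^0(S,F)\to H^0(Z,F|_Z)$ is onto for every subscheme $Z$ of length at most $3d$ in a fibre.

Let $f$ be a general section of $F$. The map $\{f=0\}\to Q$ has the *Morin singularity* $A_{k-1}$ at a point if the local algebra of its fibre there is $\mathbb C[z]/(z^k)$. Let $\Sigma_{\mathbf d}\subset S\times_Q\dots\times_QS$ be the closure of the set of $n$-tuples of distinct points with singularities $A_{d_1-1},\dots,A_{d_n-1}$. We write $\Pi_n$ for the lattice of set partitions of $\{1,\dots,n\}$, and $\mathbf d_J=(d_i)_{i\in J}$.

**Theorem 3.3.**

1. *Under these assumptions, the direct image of $[\Sigma_{\mathbf d}]$ in the cohomology of $Q$ is*
$$\sum_{\pi\in\Pi_n}\ \prod_{J\in\pi}(-1)^{|J|-1}\,q_*L(\mathbf d_J),$$
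*where $u,v$ are the Chern roots of $F$ and $\epsilon_1,\epsilon_2$ are those of $\Omega_{S/Q}$.*
2. *For every $\mathbf d$, the polynomial $L(\mathbf d)$ has nonnegative coefficients in $u,v,\epsilon_1,\epsilon_2$.*
3. *For $p\ge1$, the coefficient of $v^{d-p}$ in $L(\mathbf d)$ is a polynomial in $d_1,\dots,d_n$ of degree at most $2p$. Its part of degree $2p$ is $G_p(d_1,\dots,d_n)$.*

By (1.3), $L(\mathbf d)$ is divisible by $uv$, which is the class of $\{f=0\}$. Part 1 is thus Kazarian's formula for these maps, with residual polynomials $(-1)^{n-1}L(\mathbf d)/uv$. Part 3 says that the Gaussian correlators describe the growth of these polynomials as the orders of the singularities become large.

## 4 Proof of Theorem 3.3

### 4.1 Cumulants as integrals over Hilbert schemes

Let $GL_2$ act on $\mathbb C^2$ so that linear forms have weights $\epsilon_1,\epsilon_2$. Let $V$ be the tautological bundle on $\mathrm{Hilb}^d(\mathbb C^2)$, with fibre $H^0(\mathcal O_Z)$ and Chern roots $w_j$. At the monomial ideal of a partition $\mu$, its weights are the contents $c=(i-1)\epsilon_1+(j-1)\epsilon_2$ of the boxes $(i,j)\in\mu$.

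The subschemes of length $d$ supported at the origin form an irreducible projective variety $Z_d$ of dimension $d-1$. The curvilinear ones, with algebra $\mathbb C[z]/(z^d)$, are dense in it [Br].

Let $Y_{\mathbf d}\subset\mathrm{Hilb}^d(\mathbb C^2)\times(\mathbb C^2)^n$ be the closure of the set of $(Z,z_1,\dots,z_n)$ such that the $z_i$ are distinct and $Z$ has length $d_i$ at $z_i$. It is irreducible of dimension $d+n$. For a multiplicative class $\Phi(V)=\prod_j\varphi(w_j)$ define the equivariant integrals
$$\mathcal N(\mathbf d)=\int_{Y_{\mathbf d}}\Phi(V),\qquad\mathcal C(\mathbf d)=\sum_{\pi\in\Pi_n}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\mathcal N(\mathbf d_J).$$

**Proposition 4.1.** *The quantity $(-1)^{n-1}e_2\,\mathcal C(\mathbf d)$ equals $L(\mathbf d)$ for $\varphi(w)=(u+w)(v+w)$. It equals $B(\mathbf d)$ for $\varphi(w)=1/(v-w)$.*

*Proof.* By homogeneity we may take $\epsilon=(-1,\alpha)$. We use the following theorem [Na, §§2–3]. The assignment $[Y_{\mathbf d}]\mapsto e_2^{-n}p_{d_1}\cdots p_{d_n}$ identifies the localized equivariant homology of $\mathrm{Hilb}^d(\mathbb C^2)$ with symmetric functions of degree $d$. It sends the fixed point $\mu$ to a multiple of the Jack polynomial $J^{(\alpha)}_\mu$. (In [Na], $p_k$ is attached to a coordinate axis, whose class is here $e_2[\mathbb C^2]$.)

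The multiple is $1$. Indeed $\int_{Y_{\mathbf d}}1$ equals $e_2^{-d}$ if all $d_i=1$, and vanishes otherwise. So integration extracts the coefficient of $p_1^d$, which is $1$ for $J_\mu^{(\alpha)}$. Integration of $\Phi(V)$ is therefore the linear form $J^{(\alpha)}_\mu\mapsto\prod_{\square\in\mu}\varphi(c)$.

In the Laguerre ensemble, Kadell's integral [Fo, Ch. 12] gives
$$\langle J^{(\alpha)}_\mu(\lambda)\rangle=\prod_{\square\in\mu}(N+c)(M+c),\qquad\langle J^{(\alpha)}_\mu(\lambda^{-1})\rangle=\prod_{\square\in\mu}\frac{N+c}{M-N+1-\alpha-c}.$$
The second formula follows from the first by taking the complement of $\mu$ in a rectangle with $N$ rows. After division by $N^d$ it tends to $\prod(v-c)^{-1}$. Hence $e_2^n\mathcal N(\mathbf d)$ is the relevant joint moment in both cases. We take cumulants and use $\alpha=-e_2$. ∎

### 4.2 Concentrating a cumulant at one point

Cumulants of tautological integrals are known to live on the small diagonal (see [Re]). We need a version with explicit cycles, which we obtain from a variant of MacPherson's graph construction.

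Let $\mathcal O$ be the ring of formal power series in two variables. A *cluster* is an irreducible closed subvariety $\Gamma$ of a Quot scheme of finite length quotients of $\mathcal O^r$, invariant under changes of coordinates. We again write $V$ for the universal quotient. The variety $Z_d$ is a cluster with $r=1$. We may increase $r$ by adding generators that map to zero.

For a family of surfaces $S\to Q$, a cluster defines a fibre bundle $\Gamma(S)\to S$. Given clusters $\Gamma_1,\dots,\Gamma_n$, consider the quotients $\mathcal O_S^r\to\bigoplus_i R_i$, where the $R_i\in\Gamma_i(S)$ are supported at distinct points $z_i$ of a fibre. Let $Y(\Gamma_1,\dots,\Gamma_n)$ be the closure of this set in the relative Quot scheme with $n$ marked points.

We define $\mathcal N(\Gamma_1,\dots,\Gamma_n)$ in two settings.

* For $S=\mathbb C^2$, it is the equivariant integral of $\Phi(V)$.
* For $(S,F)$ as in Theorem 3.3, it is the direct image in $Q$ of the top Chern class of the bundle with fibre $H^0(F\otimes R)$, where $R$ is the quotient.

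In both settings $\mathcal C$ denotes the cumulant of $\mathcal N$, and both are extended multilinearly.

**Lemma 4.2.** *There is an integer combination $\Theta$ of clusters, independent of the setting, such that $\mathcal C(\Gamma_1,\dots,\Gamma_n)=\mathcal N(\Theta)$. For $n=2$, the combination $-\Theta$ has nonnegative coefficients.*

*Proof.* Let $q_i:\mathcal O_S^r\to R_i$ be points of $\Gamma_i(S)$ in the same fibre, with arbitrary supports. For $s\ne0$ consider the surjection
$$(\mathcal O_S^r)^{n+1}\to\bigoplus_iR_i,\qquad(a_0,\dots,a_n)\mapsto\big(q_i(a_0+sa_i)\big)_i .$$
This embeds the fibre product of the $\Gamma_i(S)$ in a Quot scheme with $n$ marked points. Let $\mathcal Y$ be the closure of this family over the $s$-line. It is flat over that line, so its fibres at $s=0$ and $s=1$ are rationally equivalent. The fibre at $s=1$ has integral $\prod_i\mathcal N(\Gamma_i)$.

For $J\subseteq\{1,\dots,n\}$ let $\mathcal Y_J$ be the family built from the clusters indexed by $J$. Consider the components of its zero fibre on which all marked points coincide, with their multiplicities. They form a cycle $\Gamma_J(S)$, where $\Gamma_J$ is a nonnegative combination of clusters independent of $S$. Indeed the construction commutes with étale maps of surfaces. Changes of coordinates act through a connected algebraic group, so they preserve each component. Clearly $\Gamma_{\{i\}}=\Gamma_i$.

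Fix $\pi\in\Pi_n$. Where marked points in different blocks of $\pi$ are distinct, $\mathcal Y$ is the fibre product of the $\mathcal Y_J$, $J\in\pi$, over $Q$ and the $s$-line. So the components of the zero fibre whose generic collision pattern is $\pi$ form the cycle $Y(\Gamma_J:J\in\pi)$. Therefore
$$\prod_i\mathcal N(\Gamma_i)=\sum_{\pi\in\Pi_n}\mathcal N(\Gamma_J:J\in\pi).$$

The same identity holds for every subset of the indices. We take cumulants of both sides as functions of this subset. For $n\ge2$ the left side gives zero and the right side gives $\sum_\pi\mathcal C(\Gamma_J:J\in\pi)$. Thus
$$\mathcal C(\Gamma_1,\dots,\Gamma_n)=-\sum_{|\pi|<n}\mathcal C(\Gamma_J:J\in\pi).$$
Induction on $n$ concludes the proof. For $n=2$ we get $\Theta=-\Gamma_{\{1,2\}}$. ∎

Let $\Theta_{\mathbf d}$ be the combination obtained from $Z_{d_1},\dots,Z_{d_n}$. Since $\Gamma(\mathbb C^2)=\mathbb C^2\times\Gamma$, Proposition 4.1 becomes
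$$L(\mathbf d)=(-1)^{n-1}\int_{\Theta_{\mathbf d}}\prod_j(u+w_j)(v+w_j),\qquad B(\mathbf d)=(-1)^{n-1}\int_{\Theta_{\mathbf d}}\prod_j\frac1{v-w_j}.\tag{4.1}$$

### 4.3 The multisingularity formula

Let $Y=Y(Z_{d_1},\dots,Z_{d_n})$ for the family $S\to Q$. By our assumption on $F$, the pairs $(Z,f)$ with $f|_Z=0$ form a vector bundle over $Y$.

Consider the open subset of this bundle where the points are distinct, $Z$ is curvilinear, and $f$ generates the ideal of $Z$ at each $z_i$. It is nonempty. Indeed each of these ideals has two generators, and the last condition depends only on the restriction of $f$ to a subscheme of length $d+2n\le3d$. The subset is therefore dense.

By generic smoothness, the zero scheme of a general $f$ on $Y$ is empty or of pure codimension $2d$. It is generically reduced, and its generic points lie in this open subset. It thus maps birationally onto $\Sigma_{\mathbf d}$. By Lemma 4.2, the direct image of $[\Sigma_{\mathbf d}]$ is
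$$\mathcal N(Z_{d_1},\dots,Z_{d_n})=\sum_\pi\prod_{J\in\pi}\mathcal N(\Theta_{\mathbf d_J}).$$

For a cluster $\Gamma$, both $\Gamma(S)$ and its bundle are associated with the principal bundle of finite jets of fibre coordinates and of trivializations of $F$. The structure group is an extension of $GL_2\times GL_2$ by a unipotent group, so it has the same characteristic classes as $GL_2\times GL_2$. The direct image in $S$ of the top Chern class is therefore $\int_\Gamma\prod_j(u+w_j)(v+w_j)$, evaluated at the Chern roots of $F$ and $\Omega_{S/Q}$. Together with (4.1) this proves part 1.

### 4.4 The sign of the coefficients

We use the bidiagonal model of [DE1]. A similar expansion for the Gaussian model is developed in [BA]. The Laguerre ensemble is the spectrum of $H=XX^T$, where $X$ is lower bidiagonal with independent entries. The variables $X_{ii}^2$ and $X_{i+1,i}^2$ are Gamma distributed, with $r$-th cumulants
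$$(r-1)!\,\epsilon_2^{r-1}(v+(i-1)\epsilon_1)\qquad\text{and}\qquad(r-1)!\,\epsilon_2^{r-1}(u+i\epsilon_1).$$
The squared first components of the eigenvectors have mean $1/N$ and are independent of the spectrum. Hence
$$\epsilon_2^{n-1}L(\mathbf d)=u\,\big\langle(H^{d_1})_{11},\operatorname{Tr}H^{d_2},\dots,\operatorname{Tr}H^{d_n}\big\rangle_c .$$

Each argument is a sum of monomials in the squared entries. By the Leonov–Shiryaev formula, a joint cumulant of monomials is a sum of products of the cumulants above, over those partitions of the factors that connect all the monomials. Connectedness to the entry $(1,1)$ bounds all indices in terms of $d$. So for large $N$ we obtain one fixed homogeneous polynomial with nonnegative coefficients. This proves part 2.

### 4.5 The Gaussian limit

Write the Laguerre cumulants of the sums $\sum_j(\lambda_j-M)^{k_i}$ as $\alpha^{n-1}\tilde L(\mathbf k)$. They are polynomials in $v=M$, and
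$$L(\mathbf d)=\delta_{n,1}uv^d+\sum_{\mathbf k}\prod_i\binom{d_i}{k_i}\,v^{d-|\mathbf k|}\,\tilde L(\mathbf k).$$
As $M\to\infty$, the variables $(\lambda_j-M)/\sqrt M$ converge with all moments to the ensemble (1.1) with $T=N$. So $\tilde L(\mathbf k)$ has degree at most $|\mathbf k|/2$ in $v$, and its coefficient of $v^{|\mathbf k|/2}$ is $G(\mathbf k)$.

Consequently only the terms with $|\mathbf k|\le2p$ contribute to the coefficient of $v^{d-p}$. Those with $|\mathbf k|=2p$ contribute $G(\mathbf k)\prod_i\binom{d_i}{k_i}$. This proves part 3. ∎

## 5 Proof of Theorem 3.2

Once (4.1) is known, the arguments of this section are classical. Pragacz and Weber [PW] used the same kind of positivity for Thom polynomials, and the log-concavity argument is that of Huh and Aluffi (see [Al]).

### 5.1 Schur positivity in the Laguerre case

For $n\le2$, the cycle $(-1)^{n-1}\Theta_{\mathbf d}$ is a nonnegative combination of clusters. By (4.1) it suffices to show that $\int_\Gamma c_a(V)c_b(V)$ is Schur positive for every cluster $\Gamma$.

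Let $E$ be the rank two quotient bundle on a large Grassmannian, and form the associated bundle with fibre $\Gamma$. On it, $V$ is a quotient of a sum of symmetric powers of $E$, so it is globally generated. The coefficient of a given Schur polynomial is the degree of $c_a(V)c_b(V)$ on the part lying over the dual Schubert variety. This degree is nonnegative by [Fu, Example 12.1.7].

### 5.2 Log-concavity in the Laguerre case

Take $E=\mathcal O(1,0)\oplus\mathcal O(0,1)$ on $\mathbb P^m\times\mathbb P^m$ with $m$ large. Let $\mathcal Z$ be the associated bundle with fibre $Z_d$. It is irreducible. Choose a surjection $\mathcal O^{R+1}\to V$ on $\mathcal Z$, with $R$ large and kernel $K$.

The bundle of lines $\mathbb P(K)\subset\mathcal Z\times\mathbb P^R$ is the zero scheme of a regular section of $V\otimes\mathcal O(1)$. Hence the irreducible variety $\mathbb P(K)\times_{\mathcal Z}\mathbb P(K)$ has direct image $L(d)$ in $(\mathbb P^m)^2\times(\mathbb P^R)^2$, where $\epsilon_1,\epsilon_2,u,v$ are the hyperplane classes.

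The coefficients of $L(d)$ are thus the intersection numbers of four nef divisors on an irreducible projective variety. The Khovanskii–Teissier inequality [La, §1.6] states that
$$(H_1H_2\cdot\Omega)^2\ge(H_1^2\cdot\Omega)(H_2^2\cdot\Omega)$$
for nef divisors $H_1,H_2$ and a product $\Omega$ of nef divisors of complementary degree. This is the required log-concavity.

### 5.3 The Gaussian case

By Theorem 3.3(3), $G_p(s_1,\dots,s_n)$ is the limit as $t\to\infty$ of $t^{-2p}[v^{d-p}]L(\mathbf d)$, with $d_i=\lceil ts_i\rceil$. Both properties pass to the limit. This gives part 2 and the first assertion of part 1.

Setting $\epsilon_2=0$ in (1.2) leaves only nonnegative terms and shows that $a_0>0$ for $0\le g\le p$. Schur positivity then gives $a_j\ge a_0>0$ and unimodality. Part 3 follows by taking Laplace transforms in the $s_i$ and summing over $p$. ∎

## 6 Proof of Theorem 3.1

For $n\ge3$, Lemma 4.2 gives no control of signs. We use instead a depth argument in the spirit of the Peskine–Szpiro acyclicity lemma. It was suggested by Haiman's freeness theorems [Ha], but does not rely on them.

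### 6.1 A complex that computes the cumulant

Let $\mathbb A=\{z_1=0\}\subset(\mathbb C^2)^n$. For $\pi\in\Pi_n$, let $Y_\pi$ be the part of $\prod_{J\in\pi}Y_{\mathbf d_J}$ over $\mathbb A$. It is irreducible, projective over $\mathbb A$, and of dimension
$$\delta=d+n-2.$$
Its fibre over $0\in\mathbb A$ lies in a product of punctual Hilbert schemes. This fibre thus has dimension at most $d-|\pi|\le d-1$.

All the $Y_\pi$ agree where the points are distinct. Let $\tilde Y$ be a $GL_2$-equivariant projective resolution of the closure of this common open set in their product. It has birational projective maps $\phi_\pi:\tilde Y\to Y_\pi$. Let $D\subset\tilde Y$ be the fibre over $0$.

Each nonempty $J$ gives a family of subschemes $Z_J$ over $\tilde Y$. Let $V_\pi$ be the rank $d$ bundle with fibre $\bigoplus_{J\in\pi}H^0(\mathcal O_{Z_J})$. It is pulled back from $Y_\pi$.

If $J'\subset J$ then $Z_{J'}\subset Z_J$, since this closed condition holds generically. So we have compatible maps $V_\pi\to V_{\pi'}$ whenever $\pi'$ refines $\pi$, which we write $\pi'\le\pi$. Let $\hat1$ be the partition with one block. For $m\ge0$ define a complex $C_m$ on $\tilde Y$ by
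$$C_m^r=\bigoplus_{\hat1=\pi_0>\pi_1>\dots>\pi_r}\operatorname{Sym}^mV_{\pi_r},\qquad0\le r\le n-1,$$
$$(\partial c)(\pi_0,\dots,\pi_{r+1})=\sum_{j=1}^{r+1}(-1)^j\,c(\pi_0,\dots,\widehat{\pi_j},\dots,\pi_{r+1}).$$
The last term of the sum is transported by $V_{\pi_r}\to V_{\pi_{r+1}}$. By Hall's formula for the Möbius function of $\Pi_n$,
$$\sum_r(-1)^r[C_m^r]=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,[\operatorname{Sym}^mV_\pi].\tag{6.1}$$

**Lemma 6.1.** *The complex $C_m$ is exact outside $D$.*

*Proof.* At a point outside $D$, choose a partition $\rho$ with two blocks such that marked points in different blocks are distinct. Nearby, each $Z_J$ is the disjoint union of the $Z_{J\cap R}$, $R\in\rho$. Hence $V_\pi\to V_{\pi\wedge\rho}$ is an isomorphism.

It therefore suffices to prove exactness for coefficients of the form $\pi\mapsto\mathcal F(\pi\wedge\rho)$, where $\mathcal F$ is any diagram of modules on $\{\tau\le\rho\}$. Such a diagram has a finite filtration whose quotients are concentrated at a single $\tau$. We treat these by descending induction on $\tau$.

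A module $P$ placed at $\tau$ embeds in the diagram equal to $P$ on all elements $\ge\tau$ and to zero elsewhere. The quotient is supported on elements $>\tau$, so it is covered by the induction. For the larger diagram, the complex is the augmented cochain complex of the poset $\{\tau\le\pi<\hat1\}$ with coefficients in $P$. This poset has a least element, so that complex is exact. ∎

### 6.2 Vanishing below degree $n-1$

Put $\mathcal H^j=\bigoplus_m\mathbb H^j(\tilde Y,C_m)$. This is a graded representation of $GL_2$.

**Lemma 6.2.** *$\mathcal H^j=0$ for $j<n-1$.*

*Proof.* By Lemma 6.1, the hypercohomology of $C_m$ equals its hypercohomology with supports in $D$. So it suffices to show that $H^i_D(\tilde Y,\phi_\pi^*\mathcal E)=0$ for $i<n-1$ and every vector bundle $\mathcal E$ on $Y_\pi$.

Let $h:\tilde Y\to\mathbb A$ and $h_\pi:Y_\pi\to\mathbb A$ be the projections. By Grothendieck duality and local duality, this group is the Matlis dual of the stalk at $0$ of
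$$R^{\delta-i}h_*(\phi_\pi^*\mathcal E^\vee\otimes\omega_{\tilde Y}).$$
The Grauert–Riemenschneider theorem [La, §4.3] gives $R^a\phi_{\pi*}\omega_{\tilde Y}=0$ for $a>0$. So this sheaf equals $R^{\delta-i}h_{\pi*}(\mathcal E^\vee\otimes\phi_{\pi*}\omega_{\tilde Y})$. For $i<n-1$ we have $\delta-i\ge d$, which exceeds the dimension of $h_\pi^{-1}(0)$. The stalk therefore vanishes. ∎

### 6.3 The degrees above $n-1$ are negligible

Take real numbers $\epsilon_1,\epsilon_2<0<v$ and $t>0$. For a graded representation, let $\operatorname{ch}_t$ be the character in which a vector of degree $m$ and weight $(a,b)$ contributes $e^{t(a\epsilon_1+b\epsilon_2-mv)}$.

**Lemma 6.3.** *For $(\epsilon_1,\epsilon_2)$ outside finitely many lines through the origin,*
$$B(\mathbf d)=\lim_{t\to0}t^{\delta+d}\operatorname{ch}_t\mathcal H^{n-1}.$$
*Moreover the weights of $\mathcal H^{n-1}$ are bounded below.*

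*Proof.* Let $\mathcal T_\pi$ be the total space of $V_\pi^\vee$, of dimension $\delta+d$. Put
$$\mathcal M^i_\pi=H^i(\mathcal T_\pi,\mathcal O)=\bigoplus_mH^i(\tilde Y,\operatorname{Sym}^mV_\pi).$$
Let $P$ be the space of polynomials on $\mathbb C^2$ of degree at most $nd$. Since $P^{|\pi|}$ generates $V_\pi$, we get a projective morphism
$$\mathcal T_\pi\to\mathbb A\times(P^\vee)^{|\pi|}.$$
So each $\mathcal M_\pi^i$ is a finitely generated module over the coordinate ring of the target. The generators of this ring have nonzero multidegrees $(m,a,b)$ with nonnegative entries. Hence the characters converge and the weights are bounded below. The same is then true of each $\mathcal H^j$.

This morphism is injective on a dense open set. Indeed, when the $z_i$ are distinct, $P$ surjects onto $\bigoplus_i\mathcal O/\mathfrak m_{z_i}^d$. The image point then determines the linear form on each local ring. A general linear form on a curvilinear scheme is nonzero on the socle, so the ideal of the scheme is the largest ideal that the form annihilates.

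For $i>0$, the module $\mathcal M^i_\pi$ is supported where the fibres have positive dimension. Its dimension is thus less than $\delta+d$, and $\operatorname{ch}_t\mathcal M_\pi^i=O(t^{1-\delta-d})$. Since $C_m$ lies in degrees at most $n-1$, each $\mathcal H^j$ with $j>n-1$ is filtered by subquotients of such modules. It satisfies the same bound.

Finally, the leading term of the equivariant Riemann–Roch formula gives, for generic $\epsilon$,
$$\lim_{t\to0}t^{\delta+d}\sum_i(-1)^i\operatorname{ch}_t\mathcal M^i_\pi=\int_{\tilde Y}\Phi(V_\pi)=e_2\prod_{J\in\pi}\mathcal N(\mathbf d_J),$$
with $\varphi(w)=1/(v-w)$. The factor $e_2$ comes from the condition $z_1=0$. We sum over $\pi$ using (6.1), and apply Proposition 4.1 and Lemma 6.2. The two signs $(-1)^{n-1}$ cancel. ∎

### 6.4 From characters to Schur positivity

Define
$$\psi_{a,b}(\epsilon)=\frac{e^{a\epsilon_1+b\epsilon_2}-e^{b\epsilon_1+a\epsilon_2}}{(a-b)(\epsilon_1-\epsilon_2)}=\sum_{i\ge j\ge0}\frac{s_{i,j}(a,b)\,s_{i,j}(\epsilon_1,\epsilon_2)}{(i+1)!\,j!}.\tag{6.2}$$
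The expansion is the Cauchy–Binet formula. The function $\psi_{a,b}$ is also the average of $e^{a'\epsilon_1+b'\epsilon_2}$ over the segment from $(a,b)$ to $(b,a)$.

By Weyl's formula, an irreducible summand of $\mathcal H^{n-1}$ of degree $m$ and highest weight $(l_1,l_2)$ has character
$$(l_1-l_2+1)\,e^{-vs}\,\psi_{a,b}(\epsilon)\,\frac{t(\epsilon_1-\epsilon_2)}{e^{t\epsilon_1}-e^{t\epsilon_2}},\qquad(s,a,b)=t\,(m,l_1+1,l_2).$$
The last factor does not depend on the summand and tends to $1$. Let $\nu_t$ be the measure that gives mass $t^{\delta+d}(l_1-l_2+1)$ to $(s,a,b)$ for each summand. Lemma 6.3 says that
$$\int e^{-vs}\psi_{a,b}(\epsilon)\,d\nu_t\to B(\mathbf d).$$

The measures $\nu_t$ are therefore locally bounded. A subsequence converges vaguely to a positive measure $\nu$ on $\{s\ge0,\ a\ge b\ge0\}$. The convergence at $(\epsilon/2,v/2)$ bounds the tails of the integrals at $(\epsilon,v)$ uniformly. Thus
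$$B(\mathbf d)=\int e^{-vs}\psi_{a,b}(\epsilon)\,d\nu\tag{6.3}$$
for generic negative $\epsilon$.

On a cluster, $V$ is a quotient of a trivial bundle with weights $i\epsilon_1+j\epsilon_2$, where $i,j\ge0$. By (4.1), $B(\mathbf d)$ is then a polynomial divided by a product of factors $v-i\epsilon_1-j\epsilon_2$. Fix $v=1$. Then $B(\mathbf d)$ is holomorphic near the closed negative quadrant, and (6.3) holds for all negative $\epsilon$ by continuity.

At $\epsilon_1=\epsilon_2=-\eta$, the right side of (6.3) is the Laplace transform $\int e^{-s-\eta(a+b)}d\nu$ of a positive measure. By Landau's theorem its abscissa of convergence, if finite, is a singular point. So the integral converges for some $\eta<0$. We may therefore insert (6.2) in (6.3) and integrate term by term near $\epsilon=0$. The coefficient of $s_{i,j}(\epsilon_1,\epsilon_2)$ is
$$\frac1{(i+1)!\,j!}\int e^{-s}\,s_{i,j}(a,b)\,d\nu\ \ge\ 0 .$$
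By homogeneity this proves part 1.

It follows that $U_n^{(g)}$ is Schur positive at real points $x_i>\log4$. Lemma 2.1 now gives part 2. ∎

## 7 Limitation of the method

For $n\ge3$ we have proved Schur positivity only at the edge. The obstacle is the kind of characteristic class involved. The hard edge gives Segre classes, which are limits of characters of symmetric powers and so fit into the complex $C_m$. Finite $N$ gives Chern classes. Representing these by zero loci creates components of excess dimension, and the proof of Lemma 6.2 then fails.

For $n=2$, the Gaussian limit controls the values of $G_p(s_1,s_2)$ but not its individual coefficients. We expect that both restrictions are unnecessary.

**Conjecture 7.1.** *All the polynomials $G(\mathbf k)$ and $L(\mathbf d)$ are Schur positive.*

## Appendix A. Illustration of the theorems

At $T=1$, the formulas of [WF, Ma] give the following edge values of $y^{5n+3g-6}W_n^{(g)}(x,\dots,x)$.

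| $(n,g)$ | in terms of $e_1,e_2$ | in the Schur basis |
|---|---|---|
| $(1,2)$ | $5e_1^2-e_2$ | $5s_{2,0}+4s_{1,1}$ |
| $(1,3)$ | $60e_1^3-34e_1e_2$ | $60s_{3,0}+86s_{2,1}$ |
| $(2,2)$ | $558e_1^2-104e_2$ | $558s_{2,0}+454s_{1,1}$ |
| $(1,4)$ | $1105e_1^4-1180e_1^2e_2+105e_2^2$ | $1105s_{4,0}+2135s_{3,1}+1135s_{2,2}$ |

The relative Chern classes $c_j$ of the map $\{f=0\}\to Q$ are given by
$$\sum_jc_jt^j=\frac{(1+ut)(1+vt)}{(1-\epsilon_1t)(1-\epsilon_2t)}.$$
Equation (1.3) yields the following values.

| $\mathbf d$ | type | $L(\mathbf d)/uv$ |
|---|---|---|
| $(2)$ | $A_1$ | $c_1$ |
| $(3)$ | $A_2$ | $c_1^2+c_2$ |
| $(4)$ | $A_3$ | $c_1^3+3c_1c_2+2c_3$ |
| $(2,2)$ | $A_1^2$ | $4c_1^2+2c_2$ |
| $(3,2)$ | $A_2A_1$ | $6c_1^3+12c_1c_2+6c_3$ |
| $(2,2,2)$ | $A_1^3$ | $40c_1^3+56c_1c_2+24c_3$ |

The first three lines are the classical Thom polynomials of the fold, the cusp and the swallowtail. The leading coefficients $4$, $6$ and $40$ of the last three agree with [KL, Corollary 3.4].
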